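\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bfh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{How Large Must Profitable Mining Pools Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Papadimitriou, and Roughgarden proved that under every non-zero, symmetric, sybil-proof rule that pays a single winner, some risk-averse miners profit from forming a pool. Must such pools be large? We answer this question for protocols that sample at most $M$ puzzle solutions per block and withhold at most an $\eps\le 1/2$ fraction of the reward, both in expectation. As in their axioms, a pool mines under one key and shares its reward proportionally. Suppose that utility functions are smooth, with finite slope at zero, and that the designer knows either the miners' common utility function or their absolute risk aversion to within a factor less than~$2$. Then, under the best sybil-proof protocol, the largest profitable pool holds a $\Theta(\min\{1,1/(\eps M)\})$ fraction of the hash rate, with constants depending on the utilities. We give an explicit protocol and a matching lower bound. The factor $2$ is sharp: at $2$, a pool holding the entire hash rate can be profitable no matter how large $M$ is.
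\end{abstract}

\section{Introduction}

A proof-of-work blockchain is meant to be run by many independent miners. In practice most miners hand their hash power to a few pools, largely to obtain a steady income. Could a different way of paying miners remove this pressure?

Chen, Papadimitriou, and Roughgarden~\cite{CPR} studied the question axiomatically. They showed that for risk-averse miners, no non-zero rule that gives the whole block reward to at most one miner is symmetric, sybil-proof, and collusion-proof. Leshno and Strack~\cite{LS} obtained a similar impossibility result for rules that select one winner.

A blockchain, however, can tolerate pools with a thousandth of the hash rate. It is the large pools that threaten it. Nor does a protocol have to pay a single winner. This paper asks how far the impossibility result extends once both facts are taken into account: {\em what is the smallest size to which a sybil-proof protocol can confine the profitable pools?}

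\subsection{Proportional Splitting and Its Limits}

A protocol that knew every miner's hash rate could pay deterministic proportional shares, and then no pool would be profitable~\cite[Corollary~4]{CPR}. A protocol that sees only who solves puzzles must work from samples. The natural approximation, proposed in~\cite[Section~2.4]{CPR}, collects about $M$ solutions to an easier puzzle and splits the reward in proportion to them.\footnote{FruitChains~\cite{PS} and the proportional reward splitting of Aumayr et al.~\cite{A+} also pay for low-difficulty solutions. Their guarantees are approximate equilibria against deviations such as selfish mining.}

This reduces the gain from pooling, but it does not limit the size of profitable pools. For every $M$, two risk-averse miners who each hold half of the hash rate strictly prefer to merge (Example~\ref{ex:split}). We know of no earlier sybil-proof sampling protocol that rules out even a profitable pool of all the miners.

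\subsection{Risk as a Cost of Splitting}

To discourage mergers, a protocol should pay large keys slightly less per hash. This seems to invite a large miner to pose as several small ones. There is, though, a difference between the two situations. Independent miners each bear a part of a common risk, while the owner of several keys bears all of it.

Our protocol creates such a risk on purpose. With small probability it declares an epoch {\em lean} and withholds most of the reward. Every key is partly insured against a lean epoch, subject to a deductible, and pays a premium in the other epochs. Merging two keys removes one deductible and raises the premium. We set the premium so that this trade is worthwhile for one owner of both keys, but not for two separate owners.

Using risk to separate agents is an old idea in contract theory; see Maskin and Riley~\cite{MR}, Miller, Wagner, and Zeckhauser~\cite{MWZ}, and Gauthier and Laroque~\cite{GL}.\footnote{Kwon et al.~\cite{K+} argue, in a dynamic model, that decentralization requires a cost for running several identities. In our protocol risk plays the role of such a cost.} Here the agents can split and merge arbitrarily, and their sizes are seen only through samples. Our contribution is to make the idea work in this setting and to determine its exact price, up to constant factors.

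\subsection{Our Results}

An {\em $(M,\eps)$-protocol} uses at most $M$ solutions and withholds at most $\eps\le1/2$ of the reward, in expectation. The {\em size} of a pool is its fraction of the hash rate. Unless stated otherwise, pools use one key and share proportionally, and utility functions are three times continuously differentiable on $[0,1]$ with $U'>0>U''$. Constants depend on the class of utility functions.

\begin{enumerate}
\item[(1)] If the miners' common utility function is known, or their absolute risk aversion is known to within a factor less than $2$, there is an exactly sybil-proof $(M,\eps)$-protocol in which every profitable pool has size $O(1/(\eps M))$ (Theorem~\ref{t:upper}). For any larger constant factor, the same holds for pools with at least a constant number of members.

\item[(2)] Every sybil-proof $(M,\eps)$-protocol has a profitable pool of size $\Omega(\min\{1,1/(\eps M)\})$, even if the utility function is known and the protocol decides adaptively when to stop sampling (Theorem~\ref{t:lower}).
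\end{enumerate}
Thus the impossibility result extends to every protocol with bounded expected sample size, but for the classes in (1) it forces only pools of size about $1/(\eps M)$. Samples and withheld rewards matter through their product. In particular, a protocol that always pays the full reward cannot exclude a profitable pool of size $1$, whatever $M$ is.

The main hypotheses of (1) cannot be dropped.
\begin{enumerate}
\item[(3)] Profitable pools of size $1$ are unavoidable if risk aversion can vary by a factor of exactly $2$, or if marginal utility at zero is infinite (Theorem~\ref{t:two}). If a pool may share its reward arbitrarily, there is a profitable pool whose size is bounded below independently of $M$ (Theorem~\ref{t:arb}).
\end{enumerate}
Following~\cite{CPR}, we consider one epoch, ignore the withholding of solutions, and treat splitting and merging as separate deviations. Miners who keep their own keys and insure each other privately are not a pool in this sense, and no $(M,\eps)$-protocol deters all such agreements (Section~\ref{ss:arb}). Our constants are large and we have not tried to optimize them.

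\section{Model}

\subsection{Sampling Protocols}

A {\em configuration} is a tuple $\bfh=(h_1,\ldots,h_n)$ of positive integer hash rates. Its total is $m=\sum_i h_i$, and miner $i$ has {\em share} $p_i=h_i/m$. We write $1^m$ for the configuration of $m$ miners with rate $1$.

A {\em protocol} observes a sequence of puzzle solutions, each found independently by miner $i$ with probability $p_i$. It also has an independent random seed. At a stopping time $\tau$ it pays rewards $X_i\ge 0$, with $\sum_iX_i\le1$, to miners it has seen. It is {\em symmetric}: it knows a miner only by the positions of that miner's solutions in the sequence. We also allow it to know $m$.\footnote{Arrival times therefore add nothing, since they are independent of who finds the solutions and can be simulated from $m$ and the seed. Our construction does not use $m$. It needs one public coin toss that miners cannot influence.}

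For a positive integer $M$ and $\eps\in[0,1/2]$, an {\em $(M,\eps)$-protocol} is one that satisfies, in every configuration,
\[
\E[\tau]\le M\qquad\text{and}\qquad \E\Big[\sum_i X_i\Big]\ge 1-\eps .
\]
Every such protocol rewards a lucky streak.

\begin{lemma}[Lucky Streaks]\label{l:lucky}
Under an $(M,\eps)$-protocol, in every configuration, with probability at least $p_i^{6M}/6$ miner $i$ receives at least $1/4$ and no other miner is paid.
\end{lemma}

\begin{proof}
In the one-miner configuration $(m)$, the reward and $\tau$ depend only on the seed. The reward lies in $[0,1]$ and has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Also $\Pr[\tau>6M]\le1/6$. Hence with probability at least $1/6$ the seed makes the protocol stop by time $6M$ and pay at least $1/4$. In $\bfh$, such a seed has the same effect whenever miner $i$ finds the first $6M$ solutions.
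\end{proof}

\subsection{Utility Functions and Axioms}

A {\em utility function} is a continuous, strictly increasing, strictly concave function $U$ on $[0,1]$ with $U(0)=0$. It is {\em regular} if it is three times continuously differentiable on $[0,1]$ with $U'>0>U''$. We scale regular functions so that $U'(0)=1$. For $0<A_1\le A_2$, the {\em band} $\calU[A_1,A_2]$ consists of the regular functions whose absolute risk aversion $-U''/U'$ always lies in $[A_1,A_2]$. A class $\calU$ is {\em narrow} if it consists of one regular function, or is a band with $A_2<2A_1$.

The following notions are those of~\cite[Section~4.2]{CPR}, stated for rewards that may be fractional.
\begin{itemize}
\item \textbf{Sybil-proofness.} A protocol is {\em sybil-proof against $\calU$} if the following holds for all $U\in\calU$. Whenever $\bfh'$ arises from $\bfh$ by replacing miner $i$ with a set $S$ of miners of total rate at most $h_i$,
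\[
\E\Big[U\Big(\sum_{j\in S}X_j(\bfh')\Big)\Big]\le \E[U(X_i(\bfh))].
\]

\item \textbf{Profitable pools.} A {\em pool} replaces a set $T$ of at least two miners with one miner of rate at most $\sum_{i\in T}h_i$. Its {\em size} is $P=\sum_{i\in T}p_i$. If the new miner earns $Y$, member $i$ receives $(p_i/P)Y$. The pool is {\em profitable} if, for some choice of $U_i\in\calU$ for its members,
\[
\E[U_i((p_i/P)Y)]>\E[U_i(X_i(\bfh))]\qquad\text{for every } i\in T.
\]
\end{itemize}
Weak collusion-proofness (axiom A4c of~\cite{CPR}) says that no pool is profitable. To measure how badly it fails, take the supremum of the sizes of a protocol's profitable pools over all configurations. Let $\alpha^*(\calU,M,\eps)$ be the infimum of this quantity over $(M,\eps)$-protocols that are sybil-proof against~$\calU$.

\begin{example}[Proportional splitting]\label{ex:split}
Take $M$ solutions and pay $1/M$ for each; the case $M=1$ is Bitcoin's rule. This $(M,0)$-protocol is sybil-proof against every class. If two miners of equal rate form a pool, each receives a reward distributed as $(X_1+X_2)/2$. By Lemma~\ref{l:lucky}, $X_1\ne X_2$ with positive probability, so both gain by strict concavity. In the configuration $(1,1)$ this is a profitable pool of size $1$.
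\end{example}

\section{A Protocol Without Large Profitable Pools}

\begin{theorem}[Possibility with Withheld Rewards]\label{t:upper}
Let $\calU$ be a band or consist of one regular function. There are constants $C$ and $k$, depending only on $\calU$, such that for all $M$ and all $\eps\in(0,1/2]$ some $(M,\eps)$-protocol has the following properties.
\begin{enumerate}
\item[(a)] It is sybil-proof against $\calU$.
\item[(b)] In every pool of size $P\ge C/(\eps M)$, every member with utility function in $\calU$ and share at most $P/k$ is strictly worse off than without the pool.
\end{enumerate}
If $\calU$ is narrow, one can take $k=2$.
\end{theorem}

Every pool with at least $k$ members has a member with share at most $P/k$. So for narrow classes no pool of size at least $C/(\eps M)$ is profitable. If, in addition, the total hash rate is at most $m_0$, then every pool has size at least $2/m_0$, and $M=O(m_0/\eps)$ solutions rule out all profitable pools.

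\subsection{The Price of Insurance}

For regular $U$ put $\rho_U(z)=1/U'(z)-1$. This is the markup that a miner with income $z$ would pay for a little insurance against earning nothing. For a function $r$ on $[0,1]$ put
\[
\bar r(z)=\int_{1/2}^1\frac{r(zt)}{t^2}\,dt .
\]
For $z>0$ this equals $z\int_{z/2}^z r(s)s^{-2}\,ds$, the average of $r$ over $[z/2,z]$ with weight proportional to $s^{-2}$. Roughly, $\bar r(z)$ will be the markup charged when two keys of share $z/2$ merge.

\begin{lemma}[A Separating Price]\label{l:price}
Let $\calU$ be as in Theorem~\ref{t:upper}. There are constants $A,K\ge1$ and $\delta\in(0,1]$, and a continuously differentiable $r$ with $r(0)=0$ and $0\le r'\le K$, such that for all $U\in\calU$ and $z\in[0,1]$,
\begin{equation}\label{e:price1}
-U''(z)/U'(z)\le A,\qquad \rho_U(z)\le Kz,\qquad \delta z\le\bar r(z)\le\rho_U(z)-\delta z .
\end{equation}
If $\calU$ is narrow, they can be chosen so that also
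\begin{equation}\label{e:price2}
\rho_U(z/2)\le \bar r(z)-\delta z .
\end{equation}
\end{lemma}

\begin{proof}
A suitable $A$ exists in all cases, and then $\rho_U(z)\le e^{Az}-1\le Ae^Az$. Once $r$ is chosen we take $K=\max\{Ae^A,\max r'\}$.

If $\calU=\{U\}$, let $r=\rho_U$. Then $r'=-U''/(U')^2\ge\gamma:=\min|U''|>0$. Since $\int_{1/2}^1 t^{-2}dt=1$ and $\int_{1/2}^1t^{-1}dt=\ln2$,
\[
\bar r(z)-r(z/2)\ge(\ln2-\tfrac12)\gamma z,\qquad r(z)-\bar r(z)\ge(1-\ln 2)\gamma z .
\]
So $\delta=\min\{1,\gamma/6\}$ works.

If $\calU=\calU[A_1,A_2]$, choose $b\in(0,A_1)$, with $b>A_2/2$ if the band is narrow. Let
\[
r(s)=\sum_{j\ge1}\frac{(bs)^j}{j!\,w_j},\qquad\text{where } w_j=\int_{1/2}^1t^{j-2}\,dt\ge2^{-j}.
\]
The series converges everywhere, has positive coefficients, and gives $\bar r(z)=e^{bz}-1$. Every $U$ in the band satisfies $e^{A_1z}-1\le\rho_U(z)\le e^{A_2z}-1$. Since $e^{xz}-e^{yz}\ge(x-y)z$ for $x\ge y\ge0$, it suffices to take $\delta\le\min\{1,b,A_1-b\}$, and also $\delta\le b-A_2/2$ in the narrow case.
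\end{proof}

We will use repeatedly that $\bar r$ is nondecreasing, that $\delta z\le\bar r(z)\le r(z)\le Kz$, and that $e^{-A}\le U'\le1$ and $|U''|\le A$.

\subsection{The Protocol}

Define
\[
\lambda=\frac\eps2,\qquad \beta=\frac{\delta}{3Ae^A},\qquad \eta=\frac{\lambda\beta}{1-\lambda},\qquad a=\frac{13Ae^A}{\lambda\beta\delta M},
\]
\[
\ell=\frac{4Ka}{\delta},\qquad p_0=\frac{K\ell}{\delta},\qquad k_0=e^{2+K/\delta},\qquad \alpha=k_0p_0 .
\]
Then $\eta\le\beta<1/8$ and $4a\le\ell\le p_0$. Moreover $\alpha=C/(\eps M)$ for a constant $C$ depending only on $\calU$. If $\alpha>1$, part (b) is vacuous and Example~\ref{ex:split} proves the theorem, so assume $\alpha\le1$.

The insured amount $g$ (a smoothed deductible of $a$), the surcharge $q$, and the pay $f$ net of the premium are
\[
g(z)=\begin{cases}z^2/(4a)& z\le2a,\\ z-a& z\ge 2a,\end{cases}
\qquad
q(z)=az\int_0^z\frac{(r(s)-r(\ell))_+}{s^2}\,ds,
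\]
\[
f(z)=z-\eta\,\big(g(z)+q(z)\big),
\]
where $x_+=\max\{x,0\}$. The protocol is as follows.
\begin{enumerate}
\item Collect exactly $M$ solutions. Let $z_i$ be the fraction found by key $i$.
\item Declare the epoch {\em lean} with probability $\lambda$, and {\em normal} otherwise.
\item Pay each key $f(z_i)$ in a normal epoch and $\beta g(z_i)$ in a lean one.
\end{enumerate}

Both $g$ and $q$ are continuously differentiable. The function $q$ vanishes on $[0,\ell]$, and $q''(z)=ar'(z)/z$ for $z>\ell$. Hence, with second derivatives taken away from the breakpoints $2a$ and $\ell$,
\begin{equation}\label{e:deriv}
0\le g'\le1,\qquad 0\le zg''(z)\le1,\qquad 0\le q''\le\delta/4,\qquad 0\le q'(z)\le\delta z/4 .
\end{equation}
So $g$ and $q$ are convex, nondecreasing, and lie between $0$ and $z$. It follows that $f$ is nondecreasing and $(1-2\beta)z\le f(z)\le z$. The payments are therefore nonnegative and sum to at most $1$. Given $z_i$, key $i$ expects $(1-\lambda)z_i-\lambda\beta q(z_i)\ge(1-\eps)z_i$. Thus this is an $(M,\eps)$-protocol.

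Fix $U\in\calU$. For $\theta\in(0,1]$ let
\[
H_\theta(z)=(1-\lambda)\,U(\theta f(z))+\lambda\, U(\theta\beta g(z)),
\]
and let $Z_p$ be a Binomial$(M,p)$ variable divided by $M$. A miner who receives a $\theta$ fraction of the pay of a key with share $p$ has expected utility $\E[H_\theta(Z_p)]$. This is nondecreasing in $p$, because $H_\theta$ is nondecreasing.

Both deviations are trades of insurance. Suppose a miner's income changes from $x$ in a normal epoch and $y$ in a lean one to $x+\eta(D+F)$ and $y-\beta D$, for real numbers $D,F$. By concavity and $(1-\lambda)\eta=\lambda\beta$, the miner gains at most
\begin{equation}\label{e:trade}
\lambda\beta\,\big[\,U'(x)(D+F)-U'(y)D\,\big].
\end{equation}

\subsection{Sybil-Proofness}

We show that splitting does not help even after the $M$ solutions are known.

\begin{lemma}[Premiums Saved by Splitting]\label{l:split}
Let $z_1,\ldots,z_n\ge0$ have sum $z\le1$. Let $D=g(z)-\sum_jg(z_j)$ and $F=q(z)-\sum_jq(z_j)$. Then $D\ge0$ and $F\le\bar r(z)D$.
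\end{lemma}

\begin{proof}
Since $\bar r$ is nondecreasing, it suffices to treat two parts $x\ge y$ and then merge the parts one at a time. Convexity of $g$ and $g(0)=0$ give $D\ge0$. If $z\le\ell$, then $F=0$. Otherwise $x\ge\ell/2\ge2a$, so $D=y-g(y)$.

If $y\ge2a$, then $D=a$, and by convexity of $q$,
\[
F\le q(z)-2q(z/2)\le az\int_{z/2}^z\frac{r(s)}{s^2}\,ds=\bar r(z)D .
\]
If $y<2a$, then $D\ge y/2$, and $F\le q(z)-q(x)\le yq'(z)\le y\delta z/4\le\bar r(z)D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}(a)]
Condition on the fractions $z_j$ found by the keys of one miner, and define $z,D,F$ as in Lemma~\ref{l:split}. The miner receives $f(z)+\eta(D+F)$ in a normal epoch and $\beta g(z)-\beta D$ in a lean one. By~\eqref{e:trade} and the lemma, its expected utility exceeds $H_1(z)$ by at most
\[
\lambda\beta D\,U'(f(z))\left[1+\bar r(z)-\frac{U'(\beta g(z))}{U'(f(z))}\right].
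\]
Since $\ln U'$ is $A$-Lipschitz, $U'(\beta g(z))\ge e^{-A\beta z}$ and $U'(f(z))\le e^{2A\beta z}U'(z)$. Therefore
\[
\frac{U'(\beta g(z))}{U'(f(z))}\ge\frac{1-3A\beta z}{U'(z)}\ge 1+\rho_U(z)-3A\beta e^Az=1+\rho_U(z)-\delta z\ge1+\bar r(z),
\]
using~\eqref{e:price1} in the last step. So the miner's expected utility is at most $\E[H_1(Z_{p'})]$, where $p'$ is the total share of its keys. Its original share $p$ is at least $p'$, so this is at most $\E[H_1(Z_p)]$.
\end{proof}

\subsection{Large Pools Are Unprofitable}

Let $k=2$ if $\calU$ is narrow and $k=k_0$ otherwise. We first ignore sampling noise.

\begin{lemma}[The Loss from Pooling]\label{l:gap}
Let $\alpha\le P\le1$, $0<p\le P/k$, and $\theta=p/P$. Then
\[
H_\theta(P)\le H_1(p)-\tfrac12\lambda\beta\delta e^{-A}ap .
\]
\end{lemma}

\begin{proof}
Put $D=\theta g(P)-g(p)$ and $F=\theta q(P)-q(p)$. Both are nonnegative by convexity. As $P\ge2a$,
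\[
D=p-g(p)-\theta a\le(1-\theta)a,\qquad F=ap\int_p^P\frac{(r(s)-r(\ell))_+}{s^2}\,ds .
\]
We have $\theta f(P)=f(p)-\eta(D+F)$ and $\theta\beta g(P)=\beta g(p)+\beta D$. Apply~\eqref{e:trade} with $-D$ and $-F$, and use $U'(\beta g(p))\le1$ and $U'(f(p))\ge U'(p)$. This gives
\[
H_\theta(P)-H_1(p)\le\lambda\beta\big[D-U'(p)(D+F)\big]=-\lambda\beta U'(p)\big[F-\rho_U(p)D\big].
\]
It remains to show that $F-\rho_U(p)D\ge\delta ap/2$. Note that $r(\ell)\le K\ell=\delta p_0$.

Suppose first that $p\le p_0$ or $p\le P/k_0$. Then $s_0=\max\{p,p_0\}$ satisfies $P\ge k_0s_0$, and
\[
F\ge ap\int_{s_0}^P\frac{\delta s-\delta p_0}{s^2}\,ds\ge\delta ap(\ln k_0-1)=(\delta+K)ap .
\]
Since $\rho_U(p)D\le Kap$, we are done.

In the remaining case $\calU$ is narrow and $p_0<p\le P/2$. The weight $p/s^2$ has total mass $1-\theta$ on $[p,P]$. As $r$ is nondecreasing, its weighted average over $[p,P]$ is at least its weighted average over $[p,2p]$, which is $\bar r(2p)$. Hence $F\ge(1-\theta)a(\bar r(2p)-\delta p)$. By~\eqref{e:price2}, $\rho_U(p)D\le(1-\theta)a(\bar r(2p)-2\delta p)$. The difference is at least $(1-\theta)\delta ap\ge\delta ap/2$.
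\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}(b)]
We bound the effect of noise. Although $g''$ is large near $0$, its contributions in the two kinds of epoch nearly cancel. With $u(z)=U'(\theta f(z))$ and $v(z)=U'(\theta\beta g(z))$,
\[
H_\theta'/\theta=(1-\lambda)u+\lambda\beta g'\cdot(v-u)-\lambda\beta q'u .
\]
We have $|u'|,|v'|\le A$ and $|v(z)-u(z)|\le Az$. By~\eqref{e:deriv}, the three terms have derivatives bounded in absolute value by $A$, $3A$, and $1+A$. So $H'_\theta$ is $6A\theta$-Lipschitz for every $\theta\in(0,1]$. Since $Z_x$ has mean $x$ and variance at most $x/M$, Taylor's theorem gives
\[
\big|\E[H_\theta(Z_x)]-H_\theta(x)\big|\le3A\theta x/M .
\]

Now take a pool of size $P\ge\alpha$ and a member with share $p\le P/k$, and let $\theta=p/P$. The pool's key has share at most $P$, so the member's expected utility in the pool is at most $\E[H_\theta(Z_P)]$. By Lemma~\ref{l:gap} and the choice of $a$,
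\[
\E[H_\theta(Z_P)]-\E[H_1(Z_p)]\le\frac{6Ap}{M}-\frac{13Ap}{2M}<0 .\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}

Our protocol pays each key according to its own solution count and one coin. A general protocol may use the entire pattern of solutions, correlate the rewards in any way, and stop adaptively. The next theorem shows that this gains at most a constant factor.

\begin{theorem}[Impossibility with Few Samples]\label{t:lower}
For every regular $U$ there is a $c>0$ with the following property. For all $M$, $\eps\in[0,1/2]$, and $k$, every $(M,\eps)$-protocol that is sybil-proof against $\{U\}$ has a profitable pool with at least $k$ members and size at least $c/\max\{1,\eps M\}$. If $\eps M<c$, it has such a pool of size $1$.
\end{theorem}

\begin{corollary}[The Trade-off]\label{c:main}
For every narrow class $\calU$, all $M$, and all $\eps\in(0,1/2]$,
\[
\alpha^*(\calU,M,\eps)=\Theta\big(\min\{1,\,1/(\eps M)\}\big),
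\]
with constants depending only on $\calU$.
\end{corollary}

The corollary follows from Theorem~\ref{t:upper} and from Theorem~\ref{t:lower} applied to any one member of $\calU$.

As in the uniqueness proof of~\cite{CPR}, we compare a large miner with many miners of rate $1$. We show that the axioms force the large miner's reward to be an accurate estimate of its share. Le Cam's two-point method (see~\cite{Tsy}) then shows that $M$ samples cannot provide this accuracy.

\subsection{Rewards as Estimators}

Let $R(x)=x-U(x)$, so that $R(0)=R'(0)=0$. Fix positive constants with $\gamma_1\le R''\le\gamma_2$ and $|R'''|\le\gamma_3$ on $[0,1]$, and fix a protocol as in Theorem~\ref{t:lower}. Let $X_1,\ldots,X_m$ be the rewards in $1^m$, which are exchangeable, and put
\[
\nu=\E\Big[\sum_iU(X_i)\Big],\qquad V=\sum_iX_i^2 .
\]
For rational $P\in(0,1]$, let $Y_P$ be the first miner's reward in the configuration $(Pm,1,\ldots,1)$ of total $m$. Terms $o(1)$ refer to $m\to\infty$ through values that make all rates integers, with everything else fixed. Call $P$ {\em safe} if, for all large such $m$, merging $Pm$ miners of $1^m$ at their full rate is not profitable.

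If $P$ is safe, then $\E[U(Y_P/(Pm))]\le\nu/m$. Since $U(x)\ge x-\gamma_2x^2/2$, this gives
\begin{equation}\label{e:mean}
\E[Y_P]\le\nu P+o(1).
\end{equation}
We have $\E[Y_1]\ge1-\eps$ and $1-\nu\ge\E[\sum_iR(X_i)]$. So if $1$ is safe,
\begin{equation}\label{e:nu}
\tfrac12\gamma_1\E[V]\le1-\nu\le\eps+o(1).
\end{equation}

The next lemma bounds what a miner loses by owning many small keys. The factor $P^2$ in its error term is what makes the final bound tight.

\begin{lemma}[Owning Many Small Keys]\label{l:dust}
Let $x_1,\ldots,x_m\ge0$ have sum at most $1$, and let $v=\sum_ix_i^2$. Let $W_P$ be the sum of a random subset of the $x_i$ that contains each independently with probability $P$. Then
\[
\E[U(W_P)]\ge P\sum_iU(x_i)-R(P)-\tfrac12\gamma_3P^2v .
\]
\end{lemma}

\begin{proof}
Let $\Phi(t)=\E[R(W_t)]-t\sum_iR(x_i)$. Then $\Phi(0)=0$ and $\E[U(W_P)]=P\sum_iU(x_i)-\Phi(P)$. Write $W_t^{-i}$ for $W_t$ with the $i$th term omitted. Differentiating in each inclusion probability gives
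\[
\Phi'(t)=\sum_i\E\big[R(W_t^{-i}+x_i)-R(W_t^{-i})-R(x_i)\big].
\]
For $w,x\ge0$ with $w+x\le1$,
\begin{equation}\label{e:cross}
R(w+x)-R(w)-R(x)=\int_0^x\!\!\int_0^wR''(s+s')\,ds'\,ds\le xR'(w)+\tfrac12\gamma_3wx^2 .
\end{equation}
The right side increases with $w$, and $W_t^{-i}\le W_t$. As $\E[W_t]\le t$ and $\mathrm{Var}(W_t)\le tv$, Taylor's theorem gives $\E[R'(W_t)]\le R'(t)+\gamma_3tv/2$. Hence $\Phi'(t)\le R'(t)+\gamma_3tv$. Integrate from $0$ to $P$.
\end{proof}

\begin{lemma}[Safe Shares Are Estimated Accurately]\label{l:est}
There is a constant $B\ge2$, depending only on $U$, such that if $1$ and $P$ are safe, then
\[
\E[Y_P]\ge\nu P-B\eps P^2-o(1)\qquad\text{and}\qquad \E[(Y_P-P)^2]\le B\eps P^2+o(1).
\]
\end{lemma}

\begin{proof}
Order the miners of $1^m$ uniformly at random. By sybil-proofness and exchangeability, $\E[U(Y_P)]$ is at least the expected utility of the total reward of the first $Pm$ of them. Replace $Pm$ by an independent Binomial$(m,P)$ variable $J$. Since $U$ is $1$-Lipschitz, the expected utility changes by at most $\E|J-Pm|/m=o(1)$. The first $J$ miners include each miner independently with probability $P$. So Lemma~\ref{l:dust} and~\eqref{e:nu} give
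\[
\E[U(Y_P)]\ge U(P)-(1-\nu)P-\frac{\gamma_3}{\gamma_1}\eps P^2-o(1).
\]
On the other hand, $U''\le-\gamma_1$ implies
\[
\E[U(Y_P)]\le U(P)+U'(P)(\E[Y_P]-P)-\tfrac12\gamma_1\E[(Y_P-P)^2].
\]
Combining these, and using $1-U'(P)\le\gamma_2P$ and~\eqref{e:nu},
\begin{align*}
U'(P)\big(\nu P-\E[Y_P]\big)+\tfrac12\gamma_1\E[(Y_P-P)^2]
&\le(1-U'(P))(1-\nu)P+\frac{\gamma_3}{\gamma_1}\eps P^2+o(1)\\
&\le\Big(\gamma_2+\frac{\gamma_3}{\gamma_1}\Big)\eps P^2+o(1).
\end{align*}
By~\eqref{e:mean}, both terms on the left are at least $-o(1)$. So the lemma holds with $B=(\gamma_2+\gamma_3/\gamma_1)\max\{2/\gamma_1,\,1/U'(1)\}$.
\end{proof}

\subsection{The Cost of Accuracy}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
If a rational $P$ is not safe, there are profitable pools of size $P$ with arbitrarily many members. We may therefore assume that $1$ is safe. At most $\tau$ miners are paid, so by the Cauchy--Schwarz inequality,
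\[
\tfrac12\le\E\Big[\sum_iX_i\Big]\le\E\big[\sqrt{\tau V}\big]\le\sqrt{M\,\E[V]} .
\]
With~\eqref{e:nu} this gives $\eps M\ge\gamma_1/8$. This proves the last claim of the theorem for any $c\le\gamma_1/8$, and shows that $\eps>0$.

Take a positive rational $P\le1/(64B)$, and a rational $Q=P+d$ with $\sqrt\eps P/2\le d\le\sqrt\eps P$. Then $Q\le2P\le1/2$. We claim that if $P$ and $Q$ are both safe, then
\begin{equation}\label{e:claim}
P\ge\frac{\pi^3}{12\,\eps M},\qquad\text{where }\pi=\frac1{1024B}.
\end{equation}
The theorem follows. Choose $P$ just below the minimum of this bound and $1/(64B)$; then one of $P,Q$ is not safe.

Assume that both are safe. We have $B\eps Q^2\le4B\eps P^2\le8BPd\le d/8$ and $\nu\ge1/2-o(1)$. By~\eqref{e:mean} and Lemma~\ref{l:est}, for large $m$,
\[
\E[Y_Q]-\E[Y_P]\ge\nu d-B\eps Q^2-o(1)\ge d/4 .
\]
Under any coupling of the two rewards, Lemma~\ref{l:est} and the triangle inequality give, for large $m$,
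\[
\sqrt{\E[(Y_Q-Y_P)^2]}\le\sqrt{B\eps}\,(P+Q)+d+o(1)\le8\sqrt B\,d .
\]
By Cauchy--Schwarz, every coupling therefore has $\Pr[Y_P\ne Y_Q]\ge(d/4)^2/(64Bd^2)=\pi$.

We now construct a coupling. Both configurations have total $m$, and we give both executions the same seed. Let $n=\lceil2M/\pi\rceil\le3M/\pi$. Among the first $n$ solutions, the positions of the large miner's solutions form a Bernoulli$(P)$ sequence in one execution and a Bernoulli$(Q)$ sequence in the other. The relative entropy per position is at most $d^2/(Q(1-Q))\le2\eps P$. By Pinsker's inequality, the two sequences can be coupled to differ with probability at most $\sqrt{n\eps P}$.

With probability $1-o(1)$, no miner of rate $1$ finds two of the first $n$ solutions in either execution. By Markov's inequality, the first execution stops by time $n$ except with probability at most $\pi/2$. If both of these events occur and the two sequences agree, the protocol sees the same pattern in both executions and pays the large miner the same amount. Hence
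\[
\pi\le\pi/2+\sqrt{n\eps P}+o(1).
\]
This gives $P\ge\pi^2/(4n\eps)$, which implies~\eqref{e:claim}.
\end{proof}

\section{Beyond Narrow Classes and Proportional Sharing}

\subsection{Other Utility Functions}

Corollary~\ref{c:main} covers all bands with $A_2<2A_1$. At $A_2=2A_1$, samples and withheld rewards stop helping altogether. Part (a) below adapts the two-miner argument of~\cite[Theorem~3]{CPR}.

\begin{theorem}[Impossibility for Wide Bands and Steep Utilities]\label{t:two}
For all $M$ and $\eps\in[0,1/2]$, we have $\alpha^*(\calU,M,\eps)=1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\calU=\calU[A_1,A_2]$ with $A_2\ge2A_1$;
\item[(b)] $\calU$ contains a utility function with $U(x)/x\to\infty$ as $x\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The band contains $U_1(x)=(1-e^{-A_1x})/A_1$ and $U_2(x)=(1-e^{-2A_1x})/(2A_1)$. Let $X_1,X_2$ be the rewards in the configuration $(1,1)$, and let $Y$ be the reward in $(2)$. Then
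\[
\E[e^{-A_1Y}]\le\E[e^{-A_1(X_1+X_2)}]<\tfrac12\E[e^{-2A_1X_1}+e^{-2A_1X_2}]=\E[e^{-2A_1X_1}].
\]
The first step is sybil-proofness for $U_1$. The second is strict because $X_1\ne X_2$ with positive probability (Lemma~\ref{l:lucky}). Thus $\E[U_2(Y/2)]>\E[U_2(X_1)]$, and two miners with utility function $U_2$ form a profitable pool of size $1$.

(b) In $1^m$ at most $\tau$ miners are paid, so each has expected utility at most $MU(1)/m$. If they all pool and earn $Y$, each has $\E[U(Y/m)]\ge\E[Y]\,U(1/m)\ge U(1/m)/2$ by concavity. This is larger when $m$ is large.
\end{proof}

\subsection{Other Forms of Collusion}\label{ss:arb}

Finally, suppose that a pool may divide its reward as an arbitrary function of the amount it earns. Then a large miner and a tiny one can agree that the tiny one is paid only after a lucky streak, when money is worth least to the large one.

\begin{theorem}[Impossibility with Arbitrary Sharing]\label{t:arb}
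For every regular $U$ there is a $c>0$ with the following property. For all $M$ and $\eps\in[0,1/2]$, every $(M,\eps)$-protocol that is sybil-proof against $\{U\}$ has a two-member pool of size at least $c$, and a way of sharing its reward, under which both members strictly gain.
\end{theorem}

\begin{proof}
Choose an integer $n$ and a real $\kappa>1$, depending only on $U$, such that
\[
\sigma:=1-\frac{\gamma_2}{nU(1)}>\kappa\,U'(1/8).
\]
This is possible because $U'(1/8)<1$. Let miners $1,\ldots,n$ have rate $N$, let miner $0$ have rate $1$, and write $u_i=\E[U(X_i)]$. Lemma~\ref{l:lucky} gives $u_0>0$. By Wald's identity, miner $0$ is seen with probability at most $M/(nN+1)$, so $u_0\to0$ as $N\to\infty$.

Let $Y$ be the reward of the pool $\{0,1\}$ at its full rate. This pool has size at least $1/n$. By symmetry and concavity, $\E[X_0X_1]\le\E[X_0]/n\le u_0/(nU(1))$. The identity in~\eqref{e:cross} gives $U(w+x)\ge U(w)+U(x)-\gamma_2wx$. So by sybil-proofness,
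\[
\E[U(Y)]\ge\E[U(X_0+X_1)]\ge u_1+\sigma u_0 .
\]

By Lemma~\ref{l:lucky}, $\xi:=\Pr[Y\ge1/4]\ge n^{-6M}/6$ for every $N$. Give miner $0$ the amount $y=\kappa u_0/\xi$ if $Y\ge1/4$ and nothing otherwise, and give miner $1$ the rest. For large $N$ we have $y\le1/8$ and $U(y)>y/\kappa$. Then miner $0$ has expected utility $\xi U(y)>u_0$, and miner $1$ has at least
\[
\E[U(Y)]-\xi y\,U'(1/8)\ge u_1+\big(\sigma-\kappa U'(1/8)\big)u_0>u_1 .\qedhere
\]
\end{proof}

The requirement that a pool use one key is also necessary. Under any $(M,\eps)$-protocol, two miners of equal rate can keep their keys and average their rewards, and both gain by Lemma~\ref{l:lucky} and strict concavity. What Theorem~\ref{t:upper} limits is the incentive to consolidate hash power under a single key.

\end{document}
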